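# Causal identification by swapping wires

Claude

*Autonomous unpublished manuscript*

**Abstract.** Among the interventions that Lorenz and Tull describe in string diagrams is *rewiring*, which exchanges the output wires of mechanisms. A plain exchange sets no value by hand and adds no randomness. We ask what such experiments reveal about a causal model with latent confounders.

We give a graphical criterion for when the effect of any combination of rewiring and do-interventions is identifiable from any family of others. The criterion is complete whenever each type has more values than there are variables of that type, and this bound is sharp. Deciding whether some rewiring identifies a given causal effect is NP-complete, even with a single confounder.

With fewer values, new forms of identification appear. In a chain of $n$ mechanisms over $q$ values, each confounded with the source, reordering the chain identifies the causal effects exactly when $n>q$. In another example an effect is identified by a square root but by no rational function, so that no string diagram built from the data computes it.

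## 1 Introduction

An experiment usually overrides a mechanism: the treatment a patient would have chosen is replaced by one the experimenter chooses. Other experiments only redirect what the mechanisms produce. Two patients exchange prescriptions, or the stages of a process are run in a different order.

**Rewiring.** In the account of causal models by Lorenz and Tull [1], such an experiment is a crossing of wires. Their rewiring interventions (Sec. 4.2 of Ref. [1]) give the variable $X_i$ the mechanism $f_i\circ c_{\phi(i)}$, for a permutation $\phi$ and channels $f_i$. These illustrate interventions that are not of product form, and play no part in their treatment of identifiability. We ask:

*What can be learnt about a causal model by swapping its wires?*

A redirected value is not a random draw. It comes from an unknown mechanism that keeps its confounders, and the value it displaces has to go somewhere else. Removing one confounded dependence may therefore create another.

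**Prior work.** Identification from observational data was settled in Refs. [2, 3, 4]. The closest result to ours is the complete criterion for arbitrary families of do-experiments, due to Lee, Correa and Bareinboim [5] and proved for positive models by Kivva *et al.* [6]. Complete methods also exist for soft interventions [7], nested counterfactual queries [8] and counterfactual data [9]. Queries involving the natural value of an intervened variable are studied in Refs. [10, 11]. We know of no work that uses rewirings as data.

Two of our phenomena have precedents in other settings. The effect of treatment on the treated is easier to identify for a binary treatment [12], and Kivva, Novik and Kiyavash [13] found non-rational identification from overlapping marginals.

Our proofs adapt the inclusion–exclusion parametrisations of Refs. [14, 15], and Evans' perturbation of the uniform distribution through latent variables [16]. The added idea is to let the reference values of the parametrisation depend on the inputs. This hides one perturbation from all experiments at once.

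**This work.** We prove:

- a complete criterion for identification from rewirings and do-experiments, with a sharp bound on the number of values, containing the criterion of Refs. [5, 6] as the case without swaps (Thm. 6, Ex. 11);
- NP-completeness of deciding whether an identifying rewiring exists (Thm. 9);
- a complete criterion for identifying rewirings with arbitrary channels $f_i$ from do-experiments, for variables with at least three values (Thm. 10);
- below the bound, an exact threshold for chains, an irrational identifying formula, and coNP-hardness (Thms. 12 and 13, Prop. 14).

### 1.1 Outline and first examples

Suppose that $X$ causes $Y$, that they share a latent cause $U$, and that $Z$ is an unrelated variable of the same type as $X$. The model and its rewiring are shown below, read from the bottom up.

```
        Y                        Y
        |                        |
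      [c_Y]                    [c_Y]
      /   \                    /   \
     |     X     Z            |     X     Z
     |     |     |            |      \   /
     |     |     |            |       \ /
     |     |     |            |       / \
     |     |     |            |      /   \
     |   [c_X] [c_Z]          |   [c_X] [c_Z]
      \   /                    \   /
       [U]                      [U]
```

On the right $X$ is independent of $U$, so conditioning gives $P(Y;\mathrm{do}(X))$. After the setup in Sec. 2, Sec. 3 finds the general form of this argument and shows that nothing else is possible when there are enough values.

Now take a binary chain $X_0\to X_1\to X_2\to X_3$ in which each later variable shares a latent cause with $X_0$. Rewiring can only reorder the three links, and every order is as confounded as the original. Write $P^{ijk}$ for the distribution of successive outputs when the links run in the order $i,j,k$. Then, nevertheless,

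$$P(X_1=0;\mathrm{do}(X_0=0))=\frac{P^{123}(0,0,1,0)+P^{312}(1,0,0,1)}{P^{231}(0,1,0)+P^{321}(1,0,1)} .\tag{1}$$

Section 4 explains this second kind of identification, and Sec. 5 lists open questions. The longer proofs are in the appendices.

## 2 The setup

### 2.1 Causal models and their kernels

Fix an acyclic directed mixed graph (ADMG) $G$ with vertices $V$. For $S\subseteq V$, let $\mathrm{Pa}(S)$ be the set of all parents of members of $S$, which may meet $S$. A non-empty set is *connected* if its own bi-directed edges connect it. The *districts* of $S$ are its maximal connected subsets. We write $[\,\cdot\,]$ for the indicator of a statement.

Each variable $v$ has a *type* and a finite set $\Omega_v$ of at least two values. Variables of one type have the same set of values.

A *model* is a causal Bayesian network on the rootification $\rho(G)$ of Ref. [1]. It has an independent finite latent variable for each bi-directed edge. Each $v\in V$ has a mechanism $c_v$, which reads the parents of $v$ and the latent variables at $v$. We require every $c_v$ to be strictly positive.

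We distinguish the value $a_v$ produced by the mechanism $c_v$ from the value $b_v$ that the variable $v$ passes to its children.

**Definition 1** (Kernels). For $S\subseteq V$, with $u$ ranging over the values of the latent variables, let
$$K_S(a_S\mid b_{\mathrm{Pa}(S)})=\sum_u P(u)\prod_{v\in S}c_v(a_v\mid b_{\mathrm{Pa}(v)},u).$$

This is the split-node description of the model [1, 17, 18]. Different districts read different latent variables, and mechanisms are channels. Hence:

- **(K1)** $K_S$ is the product of the $K_D$ over the districts $D$ of $S$, and $K_\emptyset=1$;
- **(K2)** $\sum_{a_v}K_S=K_{S\setminus v}$ for every $v\in S$.

### 2.2 Wirings

**Definition 2** (Wiring). Let $\phi$ be a type-preserving injection from a subset $\mathrm{dom}\,\phi\subseteq V$ into $V$. The graph $G^\phi$ has vertex set $\mathrm{im}\,\phi$ and the bi-directed edges of $G$ on this set. It has an edge $\phi(p)\to v$ whenever $p\in\mathrm{dom}\,\phi$, $v\in\mathrm{im}\,\phi$ and $p\to v$ in $G$.

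We call $\phi$ a *wiring* if $G^\phi$ has no directed cycles or loops. A wiring is a *rewiring* if $\mathrm{dom}\,\phi=V$, and a *do-experiment* if it is the identity on its domain.

Under $\phi$, each $p\in\mathrm{dom}\,\phi$ receives the mechanism $c_{\phi(p)}$, and the other variables become inputs. This gives an open causal model with channel
$$P^\phi(b_{\mathrm{dom}\,\phi}\mid b_{V\setminus\mathrm{dom}\,\phi})=K_{\mathrm{im}\,\phi}(a\mid b),\qquad\text{where } a_{\phi(p)}=b_p .$$
The identity on $V$ gives the observational distribution. The identity on $V\setminus X$ gives $P(V\setminus X;\mathrm{do}(X))$.

**Remark 3.** Wirings correspond to the rewiring interventions of Ref. [1] whose channels $f_i$ are identities or constants. Allowing all channels in the experiments would make our question trivial, since $\phi=\mathrm{id}$ and bijections with $f_v(a_v)=b_v$ reveal any entry $K_V(a\mid b)$. Arbitrary channels in the query are treated in Sec. 3.4.

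## 3 Identification from wirings

### 3.1 The problem

Let $\Phi$ be a family of wirings, the available experiments. A query consists of a wiring $\psi$ and a set $Y\subseteq\mathrm{dom}\,\psi$. Its *effect* $P^\psi(Y)$ is the marginal of the channel $P^\psi$ on $Y$. The effect is *identifiable from* $\Phi$ if any two models that agree on every $P^\phi$, $\phi\in\Phi$, also agree on $P^\psi(Y)$. The value sets are held fixed.

Let $A$ be the set of ancestors of $\psi(Y)$ in $G^\psi$, including $\psi(Y)$ itself. Discarding the other mechanisms with (K2) and then applying (K1) gives
$$P^\psi(Y)=\sum_{b_{\psi^{-1}(A)\setminus Y}}\ \prod_{C\text{ district of }A}K_C(a_C\mid b_{\mathrm{Pa}(C)}),\qquad\text{where } a_{\psi(p)}=b_p.\tag{2}$$

### 3.2 The criterion

**Definition 4** (Internal wires and intrinsic sets). Let $\phi$ be a wiring and $S\subseteq\mathrm{im}\,\phi$. The *internal wires* of $S$ are
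$$\phi_S=\{(p,v)\in\mathrm{Pa}(S)\times S:\ \phi(p)=v\}.$$
An entry of $K_S$ *obeys* $\phi_S$ if $b_p=a_v$ for all $(p,v)\in\phi_S$.

A *sink* of $S$ is a member with no child in $S$ in the graph $G^\phi$. A set is *reachable* if it arises from $\mathrm{im}\,\phi$ by repeatedly deleting a sink or passing to a district. A connected reachable set is *intrinsic for* $\phi$.

The next lemma is the argument of Tian and Pearl [2], applied to the rewired model.

**Lemma 5.** *If $S$ is reachable, then $P^\phi$ determines every entry of $K_S$ that obeys $\phi_S$.*

*Proof.* Let $Q_S(b)$ be $K_S(a\mid b)$ evaluated at $a_{\phi(p)}=b_p$. As $b$ varies, this lists exactly the entries obeying $\phi_S$, and $Q_{\mathrm{im}\,\phi}=P^\phi$.

If $v=\phi(p)$ is a sink of $S$, then $p\notin\mathrm{Pa}(S)$, so $\sum_{b_p}Q_S=Q_{S\setminus v}$. For a district $D$ of $S$, order $S$ topologically in $G^\phi$ as $v_1,v_2,\dots$, and put $S_i=\{v_1,\dots,v_i\}$. Deleting sinks gives each $Q_{S_i}$ from $Q_S$, and (K1) gives $Q_D=\prod_{v_i\in D}Q_{S_i}/Q_{S_{i-1}}$. ∎

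**Theorem 6** (Identification from wirings). *Consider the following condition.*

> $(\star)$ *For every district $C$ of $A$ there is a $\phi\in\Phi$ such that $C$ is intrinsic for $\phi$ and $\phi_C\subseteq\psi_C$.*

*If $(\star)$ holds, then $P^\psi(Y)$ is identifiable from $\Phi$. If each type has more values than there are variables of that type, the converse holds too.*

*Proof.* If $\phi_C\subseteq\psi_C$, every entry obeying $\psi_C$ also obeys $\phi_C$. Lem. 5 then supplies every factor in Eq. (2). The converse is proved in App. B. ∎

In diagrammatic terms, each confounded fragment of the query must be cut out of a single experiment. We may join further wires of the fragment afterwards, but cannot undo a wire that the experiment has joined.

The theorem also holds for the other rootification $\tilde\rho(G)$ of Ref. [1]. Sufficiency uses only (K1) and (K2), and every model on $\rho(G)$ gives one on $\tilde\rho(G)$.

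For a listed family $\Phi$, condition $(\star)$ can be checked in polynomial time. To test whether $C\subseteq\mathrm{im}\,\phi$ is intrinsic, repeatedly delete a sink outside $C$ or pass to the district containing $C$. Suppose this stops at $T\neq C$. Then $T$ is connected and all its sinks lie in $C$. By induction every reachable set containing $C$ contains $T$, so $C$ is not intrinsic.

**Example 7.** Return to the first example of Sec. 1.1, where $X$ and $Z$ now have at least three values and $Y$ has its own type. If we add the edge $Z\leftrightarrow X$, the swap still identifies $P(Y;\mathrm{do}(X))$, since deleting the sink $X$ isolates $Y$. If we instead add $Z\leftrightarrow Y$, then $\{Y\}$ is intrinsic for neither rewiring, and the effect is not identifiable from them.

Conversely, all do-experiments together fail to determine the joint distribution after the swap $\psi$ in the original example. For $C=\{X,Y\}$ we have $\psi_C=\emptyset$, whereas any do-experiment retaining $C$ has the internal wire $(X,X)$. Thus neither kind of experiment subsumes the other.

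**Example 8** (Two units randomise each other). Let $G$ consist of two disjoint copies of an ADMG, with unrelated mechanisms and with twin variables of the same type. Let $\phi$ swap every variable with its twin. A cycle in $G^\phi$ would project to a closed directed walk in the original graph, so $\phi$ is a rewiring. Every district $D$ of $G$ has $\phi_D=\emptyset$. This one experiment therefore determines all kernels, and hence the effect of every wiring.

### 3.3 Finding a rewiring

Checking a proposed experiment is easy, but finding one is hard.

**Theorem 9.** *Suppose that all variables have one type, with more than $|V|$ values. Deciding whether $P(Y;\mathrm{do}(X))$ is identifiable from the family of all rewirings is NP-complete. This remains so when $X$ and $Y$ are single variables and $X\leftrightarrow Y$ is the only bi-directed edge.*

*Proof.* App. C. ∎

### 3.4 Queries with general channels

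Now let $\psi$ be as in Def. 2, except that it need not preserve types. Give each $p\in\mathrm{dom}\,\psi$ the mechanism $f_p\circ c_{\psi(p)}$, for a fixed non-constant channel $f_p$. As before, constant channels are replaced by inputs. Taking $\psi=\mathrm{id}$ gives the local interventions of Ref. [1].

Call $p$ *straight* if $\psi(p)=p$ and
$$f_p(b\mid a)=\lambda_p[a=b]+r_p(b)$$
for some number $\lambda_p$ and function $r_p$. Call it *noisy* if moreover $r_p\ne0$. For a set $S$ of noisy variables, let $A_S$ be the set of ancestors of $\psi(Y)\setminus S$ in $G^\psi$ with $S$ removed.

**Theorem 10.** *Suppose that every variable has at least three values and that $\Phi$ consists of do-experiments. The effect of $(\psi,f)$ on $Y$ is identifiable from $\Phi$ if and only if, for every set $S$ of noisy variables and every district $C$ of $A_S$:*

1. *$C$ is intrinsic for some member of $\Phi$;*
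2. *every member of $C\cap\mathrm{Pa}(C)$ is straight.*

*Proof.* App. D. ∎

Condition 2 plays the role of the absence of recanting districts for path-specific effects (see Ref. [10]). The theorem applies to each individual choice of channels.

## 4 Variables with few values

When values are scarce, different experiments can supply different terms of one sum in (K2).

**Example 11** (The bound in Thm. 6 is sharp). Let $W_1,\dots,W_q$ share a type with exactly $q\geq2$ values, and let $X$ and $Y$ have types of their own. Take the edges $W_i\to X\to Y$ for all $i$, together with $X\leftrightarrow W_1\leftrightarrow Y$. Every rewiring has $G^\phi=G$, so $\{Y\}$ is never intrinsic and $(\star)$ fails for $P(Y;\mathrm{do}(X))$.

Fix a list $w=(w_1,\dots,w_q)$ of all the values. By Lem. 5, a rewiring that gives $W_i$ the mechanism $c_{W_1}$ reveals $K_{\{W_1,X,Y\}}(w_i,x,y\mid w,x)$. Summing over $i$ gives $K_X(x\mid w)K_Y(y\mid x)$. Normalising in $y$ identifies the effect.

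### 4.1 Reordering a chain

Consider the chain $X_0\to X_1\to\dots\to X_n$ with bi-directed edges $X_0\leftrightarrow X_i$ for all $i\ge1$. All variables have one type, with $q$ values. The rewirings are exactly the $n!$ ways of running the mechanisms $1,\dots,n$ in sequence after $X_0$. We write $K_i=P(X_i;\mathrm{do}(X_{i-1}))$.

**Theorem 12.** *The effect $K_1$ is identifiable from the family of all rewirings if and only if $n>q$. In that case every $K_i$ is identifiable.*

*Proof.* Call a closed walk on the set of values a *tour* if it visits every value and its steps $s_i\to a_i$ are labelled by distinct mechanisms $i\geq1$. Let $S$ be the set of labels.

For any value $x$, rotate the tour to start at $x$ and run the mechanisms in that order. The probability that the first $|S|+1$ outputs follow the tour is $K_{\{0\}\cup S}(x,a_S\mid s_S)$. By (K2) and (K1), summing over $x$ identifies
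$$\prod_{i\in S}K_i(a_i\mid s_i).\tag{3}$$
Eq. (1) is a ratio of two such products.

Suppose that $n>q$, and let $K$ and $K'$ come from models with the same data. Put $\ell_i(x,y)=\log K_i'(y\mid x)-\log K_i(y\mid x)$. These numbers sum to zero along every tour. We compare three pairs of tours.

- Adding a loop labelled $i$ to a Hamiltonian cycle with other labels gives $\ell_i(x,x)=0$.
- For $x\ne y$, complete the step $x\to y$ to a Hamiltonian cycle using $q-1$ labels other than $i$ and $j$. This gives $\ell_i(x,y)=\ell_j(x,y)$, so we may drop the index.
- For distinct $x,y,z$, replace the step $x\to z$ of a Hamiltonian cycle by $x\to y\to z$. This gives $\ell(x,z)=\ell(x,y)+\ell(y,z)$.

We also have $\ell(x,y)+\ell(y,x)=0$. For $q=2$ this is the sum along a tour. For $q>2$ it follows by adding the last identity to its version with $x$ and $y$ exchanged.

Hence $\ell(x,y)=h(y)-h(x)$ for some function $h$. If $x$ maximises $h$, then $K_i'(y\mid x)\le K_i(y\mid x)$ for all $y$. Both sides sum to one, so $h$ is constant and $K_i'=K_i$.

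The case $n\le q$ is treated in App. E. ∎

### 4.2 An effect that no diagram computes

Take binary variables of three types, $\{W_1,W_2,W_3\}$, $\{Z\}$ and $\{X_0,X_1,X_2,X_3\}$. The directed edges are
$$W_k\to Z,\qquad Z\to X_k,\qquad X_{k-1}\to X_k\qquad(k=1,2,3).$$
Bi-directed edges join $W_1$ to $Z$ and to each of $X_0,\dots,X_3$. For distinct $i,j\in\{1,2,3\}$, let $\phi^{ij}$ be the wiring
$$W_i\mapsto W_1,\quad Z\mapsto Z,\quad X_{i-1}\mapsto X_0,\quad X_{j-1}\mapsto X_i,\quad X_3\mapsto X_j .$$

**Theorem 13.** *The effect $P(X_1;\mathrm{do}(X_0,Z))$ is identifiable from these six experiments, but it is not a rational function of their probabilities.*

*Proof.* Write $r_k,z,s_k$ for the values of $W_k,Z,X_{k-1}$, and $a_k$ for the output of $c_{X_k}$. The experiment $\phi^{ij}$ reveals those entries of the kernel of $D_{ij}=\{W_1,Z,X_0,X_i,X_j\}$ for which
$$a_{W_1}=r_i,\qquad a_Z=z,\qquad a_0=s_i,\qquad a_i=s_j.\tag{4}$$

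Fix $s$ and $z$, and put $\kappa_k=K_{X_k}(s\mid s,z)$. Take $s_i=s_j=a_i=a_j=s$ and $r_i\ne r_j$. The entries revealed by $\phi^{ij}$ and $\phi^{ji}$ then differ only in $a_{W_1}$, and their sum is
$$K_Z(z\mid r)\,K_{X_0}(s)\,\kappa_i\kappa_j .$$
Deleting the sinks $X_i$ and $X_j$ first, the same argument gives $K_Z(z\mid r)K_{X_0}(s)$. Each product $\kappa_i\kappa_j$ is therefore identified, and so is
$$\kappa_1=\sqrt{\frac{(\kappa_1\kappa_2)(\kappa_1\kappa_3)}{\kappa_2\kappa_3}} .$$
Since $X_1$ is binary, this determines the whole effect. App. F shows that no rational function does. ∎

On positive data, a diagram built from the $P^\phi$, fixed non-negative matrices and normalisation boxes evaluates to rational functions. So no diagram in the calculus of Ref. [1] expresses this identifiable effect.

### 4.3 Complexity

**Proposition 14.** *For each fixed number $q\ge2$ of values, deciding identifiability from a listed family of rewirings is coNP-hard.*

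*Proof.* It is NP-hard to decide whether a hypergraph on $\{1,\dots,n\}$ has a $q$-colouring with no monochromatic edge [19]. Take $X_1,\dots,X_n$ of one type and $Y$ of another, with $X_i\to Y$ and $X_i\leftrightarrow Y$ for all $i$. For each hyperedge $e$, let $\phi^e$ permute its variables cyclically. The query is the observational distribution $P$.

If $s$ is constant on $e$, then $P(s,y)=P^{\phi^e}(s,y)$. So $P$ is identifiable when there is no proper colouring.

Otherwise, let $s$ be a proper colouring. Start from the uniform kernels, and for each $S\ni Y$ add to $K_S$ the function
$$\varepsilon\,[b=s]\,[a_{S\setminus Y}=s_{S\setminus Y}]\,\big([a_Y=0]-[a_Y=1]\big).$$
This preserves (K1) and (K2), and changes $P$ but no $P^{\phi^e}$. For small $\varepsilon$ the result comes from a model, by Lem. 16 below. ∎

## 5 Outlook

**Few values.** We do not have a complete criterion below the bound of Thm. 6. Thm. 13 shows that a complete method needs operations beyond diagrams. It would be interesting to know which algebraic functions occur.

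**Partial observation.** Our experiments record every variable, and our queries are unconditional. Swaps whose exchanged values go unrecorded, and conditional queries, remain to be treated.

**Copying mechanisms.** A non-injective $\phi$ would run one mechanism twice on the same latent variables. Its effect is not determined by the kernels $K_S$, so this case needs a different parametrisation.

## A Formal models

A *formal model* is any family of real functions $K_S(a_S\mid b_{\mathrm{Pa}(S)})$ satisfying (K1) and (K2). The *uniform* one has $K_S=\prod_{v\in S}|\Omega_v|^{-1}$.

For connected $D$, let $L_D$ be the space of functions of $(a_D,b_{\mathrm{Pa}(D)})$ whose sum over each single $a_v$ vanishes. It is spanned by the *bumps*
$$\beta_D=\prod_{v\in D}g_v,\qquad g_v=[b_{\mathrm{Pa}(v)}=s_{\mathrm{Pa}(v)}]\,\big([a_v=\alpha_v]-[a_v=\alpha'_v]\big),\tag{5}$$
where $s$ is an assignment of values to the variables and $\alpha_v\neq\alpha'_v$.

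Choose a *reference value* $*_v=*_v(D,b_{\mathrm{Pa}(D)})\in\Omega_v$ for each connected $D$, each $v\in D$ and each input $b_{\mathrm{Pa}(D)}$.

**Lemma 15** (Parameters). *Together with (K1), the recursion*
$$K_D=\theta_D+\sum_{\emptyset\ne J\subseteq D}(-1)^{|J|+1}[a_J=*_J]\,K_{D\setminus J}\tag{6}$$
*gives a bijection between families $(\theta_D\in L_D)_{D\text{ connected}}$ and formal models. Each $K_S$ is a polynomial in the $\theta_D$ with $D\subseteq S$.*

*Proof.* Suppose that (K2) holds for the proper subsets of $D$, and sum the second term of Eq. (6) over $a_v$. For non-empty $J\not\ni v$, the terms for $J$ and $J\cup\{v\}$ cancel. Only $J=\{v\}$ remains, and it gives $K_{D\setminus v}$. So (K2) holds for $D$ exactly when $\theta_D\in L_D$. For a disconnected set, (K2) follows from (K1) and the connected case. Induction on size proves both claims. ∎

A formal model can thus be built one connected set at a time, with each $K_D$ free up to an element of $L_D$.

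**Lemma 16** (Realisation). *Every formal model sufficiently close to the uniform one consists of the kernels of a model.*

*Proof.* Fix a basis of bumps for each $L_D$. For each pair $(D,\beta)$ with $\beta$ in this basis, choose a spanning tree of bi-directed edges in $D$. Include a new independent uniform sign in the latent variable of each tree edge. Let $\epsilon_v^{D,\beta}$ be the product of these signs over the tree edges at $v$.

Given real numbers $\gamma_{D,\beta}$, choose numbers $\lambda_v^{D,\beta}$ of modulus $|\gamma_{D,\beta}|^{1/|D|}$ whose product over $v\in D$ is $\gamma_{D,\beta}$. With $g_v^\beta$ the factors in Eq. (5), put
$$c_v=\frac1{|\Omega_v|}+\sum_{(D,\beta):\,v\in D}\lambda_v^{D,\beta}\,\epsilon_v^{D,\beta}\,g_v^\beta .$$
These functions sum to one over $a_v$, so their kernels $K^\gamma$ form a formal model. They are strictly positive when $\gamma$ is small.

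Expand the product in Def. 1. If a term selects $(D,\beta)$ at some but not all vertices of $D$, then some sign occurs exactly once and the term averages to zero. Therefore
$$K^\gamma_D=\sum_\beta\gamma_{D,\beta}\,\beta+R_D,$$
where $R_D$ is a polynomial in the coefficients belonging to proper subsets of $D$.

Given a formal model $K$, choose $\gamma$ by induction on size. Once $K^\gamma$ and $K$ agree on the proper subsets of $D$, (K2) gives $K_D-R_D\in L_D$, which determines the $\gamma_{D,\beta}$. The resulting $\gamma$ is continuous in $K$ and vanishes at the uniform model. ∎

Call the reference values for $D$ *fresh at* $b$ if each $*_v$ differs from every $b_p$ with $p\in\mathrm{Pa}(D)$ of the same type as $v$.

**Lemma 17** (Hiding). *Fix a wiring $\phi$, a reachable set $S$ and an input $b$. Let $K$ and $K'$ be formal models with parameters $\theta$ and $\theta'$. Suppose that for every intrinsic $D\subseteq S$:*

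- *the reference values for $D$ are fresh at $b$;*
- *$\theta_D$ and $\theta'_D$ agree on the entries at $b$ that obey $\phi_D$.*

*Then $K_S$ and $K'_S$ agree on the entries at $b$ that obey $\phi_S$.*

*Proof.* We use induction on $|S|$, the empty case being trivial. An entry obeying $\phi_S$ restricts to one obeying $\phi_T$ for every $T\subseteq S$. If $S$ is disconnected, apply (K1) and the inductive hypothesis to its districts.

If $S$ is connected, evaluate Eq. (6) at an entry obeying $\phi_S$. A vertex $v$ that is not a sink has $a_v=b_p$ for some $p\in\mathrm{Pa}(S)$ of its type, so $a_v\ne *_v$. Hence only sets $J$ of sinks contribute. For these, $S\setminus J$ is reachable and the inductive hypothesis applies. The remaining terms $\theta_S$ and $\theta'_S$ agree by assumption. ∎

## B Proof of Thm. 6

Suppose that each type has more values than variables, and that $(\star)$ fails for the district $C_0$. We can choose reference values that are fresh at every input. We can also choose an assignment $s$ that is injective on each type, and for each type a value $o$ that $s$ does not use.

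For each district $C$ of $A$, let $\beta_C$ be the bump (5) with this $s$, with $\alpha_v=s_{\psi^{-1}(v)}$ and with $\alpha'_v=o$. Let $K^t$ arise from the uniform model $K^0$ by adding $t_C\beta_C$ to each $\theta_C$.

*The data do not depend on $t_{C_0}$.* Let $\phi\in\Phi$. If $C_0$ is not intrinsic for $\phi$, then Lem. 17 applies directly with $S=\mathrm{im}\,\phi$.

Otherwise there is a pair $(p,v)\in\phi_{C_0}\setminus\psi_{C_0}$, so that $p\ne\psi^{-1}(v)$. At any entry where $\beta_{C_0}\neq0$ we have $b_p=s_p$ and $a_v\in\{s_{\psi^{-1}(v)},o\}$, and hence $a_v\ne b_p$. Thus $\beta_{C_0}$ vanishes on the entries obeying $\phi_{C_0}$, and Lem. 17 applies again.

*The effect does depend on $t_{C_0}$.* The districts of $A$ are disjoint, so Lem. 15 gives $K^t_C=K^0_C+t_C\beta_C$. Evaluate Eq. (2) with $Y$ and the inputs set according to $s$. The coefficient of $\prod_Ct_C$ is the sum of $\prod_C\beta_C$ over $b_{\psi^{-1}(A)\setminus Y}$.

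Every $p\in\psi^{-1}(A)\setminus Y$ lies in $\mathrm{Pa}(A)$, because $\psi(p)$ has a child in $A$. The bumps therefore force $b_p=s_p$, and the coefficient equals one.

It follows that there are arbitrarily small $t$ and $t'$, differing only at $C_0$, with the same data and different effects. By Lem. 16 both come from models. ∎

## C Proof of Thm. 9

By Thm. 6, one rewiring for each district of $A$ is a certificate, so the problem is in NP.

We reduce from the problem of deciding whether a graph $H$ has a $k$-clique [19], where $k\ge2$ and $H$ has more than $k$ vertices. Put $m=k(k+1)-\binom k2$. Form $H^+$ by adding $m+1$ pairwise non-adjacent vertices, each joined to all of $H$.

We first describe the mechanisms and the *slots* they read. There is a block of $k$ slots for each vertex of $H^+$, and there are $m+1$ gate slots. Let $N$ be the total number of these slots. The mechanisms are:

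- $X$ and $m$ *sources*, which read nothing;
- one mechanism for each edge of $H^+$, which reads the blocks of its two ends;
- $N$ *gates*, each of which reads all the gate slots;
- $Y$, which reads all $N$ slots.

Add unread slots until there are as many slots as mechanisms.

Call a list of mechanisms a *schedule* if, for every $i$, its first $i$ members together read at most $i-1$ slots. Given a schedule, we can feed each slot, when it is first read, from an unused earlier mechanism. The unused mechanisms then feed the unread slots. Conversely, a topological order of any acyclic assignment of mechanisms to slots is a schedule.

The list consisting of $X$, the sources, the gates, the edges and $Y$ is a schedule. Use it to feed the slots, and name each slot after the mechanism feeding it. This defines a DAG, to which we add $X\leftrightarrow Y$ to obtain $G$.

For the query $P(Y;\mathrm{do}(X))$, the districts of $A$ are singletons, and so have no internal wires. All except $\{Y\}$ are districts of $G$. The set $\{Y\}$ is intrinsic for a rewiring exactly when $X$ is not a parent of $Y$ in $G^\phi$, that is, when $X$ feeds an unread slot. By Thm. 6, the effect is therefore identifiable exactly when the mechanisms other than $X$ can be arranged in a schedule.

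*A schedule gives a clique.* Consider the first mechanism that is a gate, or is $Y$, or raises the number of blocks read above $k+1$. Before it, the list contains at most $m$ sources and some number $e$ of edges, which read $j\le k+1$ blocks.

If this mechanism is a gate or $Y$, then $kj+m+1\le m+e$. This contradicts $e\le\binom j2\le kj$. Otherwise $k(k+2)\le m+e$, which says that $e\ge\binom{k+1}2$. So $H^+$ has a $(k+1)$-clique, and $H$ has a $k$-clique.

*A clique gives a schedule.* List the sources first. Then take in turn the clique vertices, the added vertices and one further vertex of $H$. At each stage, list the edges from the current vertex to the earlier ones.

Before stage $j\le k+1$ the list has length $m+\binom{j-1}2$. This is at least $kj$, since the difference is non-increasing in $j$ and vanishes at $j=k+1$. Each added vertex contributes $k$ edges, which pay for the next block. The last vertex contributes at least $m+1$ edges, which pay for the gate slots. After the $N$ gates, the remaining mechanisms other than $X$ can follow in any order. ∎

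## D Proof of Thm. 10

Expand every noisy channel into its two summands. The effect becomes $\sum_SF_S$, where $F_S$ uses $r_p$ for $p\in S$ and $\lambda_p[a=b]$ for the other noisy variables. The term $F_S$ involves only the kernel $K_{A_S}$.

Call $S$ *good* if all districts of $A_S$ satisfy conditions 1 and 2, and *bad* otherwise. For good $S$, the term $F_S$ uses each $K_C$ only at entries with $a_v=b_v$ for all $v\in C\cap\mathrm{Pa}(C)$. Lem. 5 identifies these entries, which proves sufficiency.

For necessity, choose a bad $S$ for which $A'=A_S$ is maximal under inclusion, and let $C_0$ be a district of $A'$ that fails a condition. As the experiments involve no swaps, we may give each variable its own type. Fresh reference values then exist.

*Choosing the bumps.* For $v\in A'$ and $p=\psi^{-1}(v)$, choose $s_p$ so that $e_v=f_p(s_p\mid\cdot)$ is non-constant. There are at least two choices, because $f_p$ is non-constant and the functions $f_p(b\mid\cdot)$ sum to one. For noisy $p\notin A'$, choose $s_p$ with $r_p(s_p)\ne0$. Choose the rest of $s$ arbitrarily, and pick $\alpha_v,\alpha'_v$ with $e_v(\alpha_v)\ne e_v(\alpha'_v)$.

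If some $v\in C_0\cap\mathrm{Pa}(C_0)$ is not straight, fix one such $v$. We can arrange that $\alpha_v,\alpha'_v\ne s_v$, as follows.

- Suppose that $\psi(v)=v$. If every $f_v(b\mid\cdot)$ were constant away from $b$, normalisation would make $v$ straight. So take $s_v$ to be a value for which this fails.
- Otherwise $e_v$ does not depend on $s_v$. A non-constant function on at least three points is constant away from at most one point, and at least two values of $s_v$ are admissible.

Define $\beta_C$ by Eq. (5) for the districts $C$ of $A'$, and define $K^t$ as in App. B. Either $C_0$ is intrinsic for no experiment, or $\beta_{C_0}$ vanishes whenever $a_v=b_v$. By Lem. 17, neither the data nor any good term depends on $t_{C_0}$.

*The coefficient of $\prod_Ct_C$.* A term $F_{S'}$ can contribute to this coefficient only if $S'$ is bad and $A_{S'}\supseteq A'$. By maximality, $A_{S'}=A'$.

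Let $B$ be the set of noisy variables in $(\mathrm{Pa}(A')\cup Y)\setminus A'$. The sets $S'$ with $A_{S'}=A'$ are exactly those that contain $B$ and avoid $A'$. In their sum, each noisy variable outside $A'\cup B$ contributes the factor $\lambda_p+\sum_br_p(b)=1$. With $Y$ and the inputs set according to $s$, the coefficient is therefore
$$\prod_{v\in A'}\big(e_v(\alpha_v)-e_v(\alpha'_v)\big)\prod_{p\in B}r_p(s_p)\ne0 .$$
We conclude as in App. B. ∎

## E Proof of Thm. 12

Let $n\le q$, and write $s_i$ for the input of mechanism $i$. Fresh reference values exist except in one case: $n=q$, $D=V$, and the $s_i$ are all distinct. Choose them fresh wherever possible.

Let $K$ be uniform and take $\lambda\ne1$ close to $1$. Multiply the off-diagonal entries of $K_1$ by $\lambda$ and, if $n\ge2$, those of $K_2$ by $\lambda^{-1}$. Adjust the diagonal entries to keep normalisation. Keeping all other parameters defines a formal model $K'$.

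Every intrinsic set contains $X_0$. By Lem. 17, $K$ and $K'$ therefore agree on all observed entries of the kernels of reachable sets, except possibly those of $K_V$ in the exceptional case. We correct these entries, one input at a time.

Fix distinct $s_1,\dots,s_n$. An entry of $K_V$ is observed exactly when the steps $s_i\to a_i$ can be arranged into a walk starting at $a_0$. Only the last step of such a walk can be a loop.

First consider $(a_1,\dots,a_n)$ with no loops. If the steps form a closed walk, the sums of $K'_V$ and $K_V$ over $a_0$ agree, since the factors $\lambda$ and $\lambda^{-1}$ cancel in Eq. (3). Otherwise at most one value of $a_0$ is observed, since the degrees determine the start of an open walk.

In both cases there is a function $h(a_0)$ with sum zero that equals $K_V-K'_V$ at the observed values of $a_0$. At this input, add to $K'_V$ the element of $L_V$ given by
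$$\tilde a\longmapsto h(\tilde a_0)\prod_{i\geq1}\big([\tilde a_i=a_i]-[\tilde a_i=s_i]\big).$$
It changes no entry belonging to another loop-free tuple. We can thus correct all observed loop-free entries independently.

Now consider an observed entry whose last step $k$ is a loop. By (K2), it equals an observed entry of $K_{V\setminus X_k}$ minus observed loop-free entries of $K_V$. So it is correct too.

The corrections can be chosen to tend to zero as $\lambda\to1$. Lem. 16 then gives a model with the same data as the uniform one and a different $K_1$. ∎

## F Proof of Thm. 13

Given any formal model $K$, we construct a formal model $K'$ with the same data and
$$K'_{X_k}(s\mid s,z)=-K_{X_k}(s\mid s,z)\qquad\text{for all } s,z \text{ and } k=1,2,3 .$$
Normalisation fixes the other entries of these three kernels. Keep the kernels of all subsets of $\{W_1,Z,X_0\}$.

Using Lem. 15, build the remaining kernels of subsets of the $D_{ij}$ in order of size. All variables are binary, so at each input the space $L_D$ is spanned by the parity function $\chi_D=\prod_{v\in D}(-1)^{a_v}$. Any one entry at each input can therefore be prescribed. The choices are arbitrary except in two cases.

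*The set $\{W_1,Z,X_0,X_i\}$.* We preserve the two entries with $(a_{W_1},a_Z,a_0)=(r_i,z,s_i)$. It is enough to prescribe one, because their sum is an entry of the unchanged kernel of $\{W_1,Z,X_0\}$.

*The set $D_{ij}$.* The two entries satisfying Eq. (4) sum to an entry preserved in the previous case, and likewise with $i$ and $j$ exchanged. It is therefore enough to preserve the entries with $(a_Z,a_i,a_j)=(z,s_j,s_i)$ and
$$(a_{W_1},a_0)=(r_i,s_i)\quad\text{or}\quad(r_j,s_j).$$

- If $s_i=s_j$ and $r_i=r_j$, these entries coincide, and we prescribe that one entry.
- If $s_i=s_j$ and $r_i\ne r_j$, their sum is $K_ZK_{X_0}\kappa_i\kappa_j$, which is unchanged. Prescribing one entry preserves both.
- If $s_i\ne s_j$, they have different values of $a_0$. The sets $D_{ij}$ and $E=D_{ij}\setminus X_0$ have the same parents. At this input we may add $h(a_0)\chi_E$ to $K'_{D_{ij}}$ and $(h(0)+h(1))\chi_E$ to $K'_E$, for any function $h$. This preserves (K2) and adjusts the two entries independently. It disturbs no other choice, since $E$ lies in only one of the three sets $D_{12},D_{13},D_{23}$.

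Complete $K'$ arbitrarily on the remaining connected sets.

Suppose now that $F=H\kappa_1$ on all models, where $F$ and $H$ are polynomials in the data and $H$ does not vanish on every model. By Lems. 15 and 16, this is a polynomial identity on an open set of parameters, so it holds on all formal models. Choose a model $K$ with $H\ne0$. Applying the identity to $K$ and to $K'$ gives $H\kappa_1=-H\kappa_1$, which contradicts $\kappa_1>0$. ∎
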